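\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\df}{\coloneqq}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
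\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\eLip}{\overline{\mathrm{Lip}}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title[Risk-sensitive value iteration under partial observations]
{On the growth rate of the risk-sensitive value iteration under partial observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The multiplicative value iteration of risk-sensitive control is studied for
partially observed Markov chains with finitely many hidden states, a compact
action space, and costs and transition densities which are continuous in the
action. The main result is that its exponential growth rate exists for every
initial law, with no hypothesis of positivity, irreducibility or filter
stability. The same is proved for finite zero-sum games with public actions and
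signals, also when the players have private information on the initial state, or
when one of them observes the state. For games with public signals the
risk-neutral counterpart of this statement is known to be false. An example shows
that the growth rate can be strictly smaller than the optimal infinite horizon cost.
\end{abstract}

\maketitle

\section{Introduction}

The value iteration for a risk-sensitive control problem is a nonlinear power
method, and the first quantity one wants from it is its exponential growth rate.
The usual way to show that this rate exists is to produce a positive eigenfunction
of the dynamic programming operator. This goes back to \cite{HM} for finite
irreducible chains. Arapostathis and Borkar \cite{AB} studied the value iteration
and its relative version on a compact Polish space, assuming a positive continuous
transition density, and also for diffusions; see \cite{HAP,AP} for later work, and
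\cite{BB} for a survey. Without irreducibility there may be no positive
eigenfunction, and the rate may depend on the initial state. For finite, fully
observed models it nevertheless exists \cite{Zijm,BGV}.

A compact state space of particular importance is the simplex of conditional laws
of a hidden finite chain. Its transition kernel has in general no positive
density. The eigenvalue problem and the value iteration have been treated in this
setting under positivity or mixing conditions on the hidden chain
\cite{FH,DS,CH}. For the risk-neutral average cost, the picture without such
conditions is well known. The normalized $n$-stage values converge for every
finite partially observed control problem \cite{RSV}. They need not converge for
finite zero-sum games with public actions and signals, as Ziliotto \cite{Zil}
showed in disproving a conjecture of Mertens. For the risk-sensitive criterion,
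submultiplicativity gives convergence when the initial law charges every state;
a general theory of games of this submultiplicative type is developed in
\cite{AGM}. This argument sees only the largest rate present in the model, and it
does not apply, for example, when the initial state is known. To our knowledge
the existence of the rate has been open in general, even with one controller.

In this paper we show that the rate exists for every initial law, provided that
the hidden state space is finite, the action space is compact, and the data are
continuous in the action. An opponent with finitely many actions and the same
information may be present (Theorem~\ref{T2.1}). For finite games we also allow
two standard forms of private information (Theorem~\ref{T2.2}). Thus, in these
classes of games, the convergence conjectured by Mertens holds at every nonzero
value of the risk parameter, although it fails at zero. The results cannot be
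obtained from a positive eigenfunction, or from a policy that is good for all long
horizons, since neither need exist (Examples~\ref{Ex2.1} and~\ref{Ex2.2}).

The proof compares the value iteration with dilated copies of itself, in
logarithmic coordinates on the simplex. Rescaling a long game in this manner is
the idea behind weak approachability \cite{Vie}, which corresponds to diagonal
matrices. Normalized tropical matrix products were studied in \cite{CD}, without
an opponent and by combinatorial methods. From the theory of viscosity solutions
we borrow the doubling of variables \cite{CL}, and the simultaneous blow-up of a
subsolution and a supersolution \cite{FIM}. The new steps are an induction on the
number of widely separated groups of coordinates, and the construction in
Lemma~\ref{L3.4}, which changes the scale of a subsolution at an arbitrarily small
cost in its growth rate.

\section{Results under Partial Observations}

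We consider a hidden chain $\{X_n\}$ on $\cS=\{1,\dots,d\}$, and observations
$\{Y_n\}$ in a Polish space $\cY$ carrying a $\sigma$-finite measure $\gamma$. At
time $n$ a minimizer chooses $U_n\in\UU$, and simultaneously a maximizer chooses
$U'_n\in\VV$. Given the past, the pair $(X_{n+1},Y_{n+1})$ has the law
\[
\varphi(j,y\,|\,X_n,U_n,U'_n)\,\gamma(\D y)\,,\qquad j\in\cS\,.
\]
Both players know the law $\mu$ of $X_0$ and all past actions and observations,
and both may randomize. The payoff of the $n$-stage game is
\begin{equation}\label{E-payoff}
\Exp_\mu\Bigl[\E^{\sum_{k=0}^{n-1}c(X_k,U_k,U'_k)}\Bigr]\,,
\end{equation}
where $c\colon\cS\times\UU\times\VV\to\RR$. The control problem is the case in
which $\VV$ is a singleton.

\begin{assumption}\label{A2.1}
The sets $\cS$ and $\VV$ are finite, and $\UU$ is a compact metric space. The
cost $c(i,u,v)$ is continuous in $u$. The density $\varphi(j,y\,|\,i,u,v)\ge0$ is
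measurable in $y$ and continuous in $u$.
\end{assumption}

\subsection{The value iteration}

Define the nonnegative matrices
\[
M_{uvy}(i,j)\,\df\,\E^{c(i,u,v)}\varphi(j,y\,|\,i,u,v)\,.
\]
Elements $x\in\RR^d_+$ are row vectors, and $\abs{x}\df\sum_i x_i$. For a
continuous, positively homogeneous $J\colon\RR^d_+\to\RR_+$ let
\[
\cQ_{uv}J(x)\,\df\,\int_\cY J(xM_{uvy})\,\gamma(\D y)\,,\qquad
\cT J(x)\,\df\,\min_{\alpha\in\cP(\UU)}\,\max_{v\in\VV}\,
\int_\UU\cQ_{uv}J(x)\,\alpha(\D u)\,.
\]
By the generalized dominated convergence theorem, $\cQ_{uv}J(x)$ is continuous in
$(x,u)$. Hence $\cT$ preserves continuity. It also preserves the class $\cC$ of
those $J$ which are, in addition, nondecreasing in each coordinate. The value
iteration (VI) is
\[
J_{n+1}\,=\,\cT J_n\,,\qquad J_0(x)\,=\,\abs{x}\,.
\]
This is backward induction on the usual unnormalized information state
\cite{JBE}, and $J_n(\mu)$ is the value of the game \eqref{E-payoff}. With
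$\norm{c}\df\max\abs{c}$, induction gives
\begin{equation}\label{E-basic}
\E^{-\norm{c}}J_n\,\le\,J_{n+1}\,\le\,\E^{\norm{c}}J_n\,,\qquad
J_n(x+x')\,\le\,J_n(x)+\E^{n\norm{c}}\abs{x'}\,.
\end{equation}
Exponentials and logarithms of vectors and matrices are taken entrywise. The
following is the main result.

\begin{theorem}\label{T2.1}
Grant Assumption~\ref{A2.1}. Then the functions
\[
W_n(z)\,\df\,\frac1n\log J_n(\E^{nz})\,,\qquad
z\in[-\infty,\infty)^d\,,\ \ z\not\equiv-\infty\,,
\]
converge uniformly as $n\to\infty$. In particular, the limit
\begin{equation}\label{E-lambda}
\lambda(\mu)\,\df\,\lim_{n\to\infty}\,\frac1n\log J_n(\mu)
\end{equation}
exists for every $\mu\in\cP(\cS)$, and depends only on the support of $\mu$.
\end{theorem}

The second assertion follows from the first, because $\mu$ lies between two
positive multiples of the indicator of its support, and this indicator equals
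$\E^{nz}$ for a fixed $z\in\{0,-\infty\}^d$. The first assertion also describes
the transition between different supports: if $W$ denotes the limit, then
$\log J_n(\mu)=nW(n^{-1}\log\mu)+o(n)$ uniformly on the simplex.

\begin{theorem}\label{T2.2}
Let $\cS$, $\UU$, $\VV$ and $\cY$ be finite. Suppose that both players see all past
actions and observations, and that, in addition, either
\begin{enumerate}
\item[(a)] each player is privately told the value of some function of $X_0$, or
\item[(b)] one of the players observes the state at every stage.
\end{enumerate}
If $J_n(\mu)$ denotes the value of the game \eqref{E-payoff} with this
information, then the limit \eqref{E-lambda} exists for every $\mu$, and depends
only on the support of $\mu$.
\end{theorem}

Theorem~\ref{T2.1} is proved for finite models in Section~\ref{S3}. Both theorems
are reduced to that case in Section~\ref{S4}.

\begin{remark}
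Consider a finite game covered by either theorem, with the payoff
$\frac1{n\theta}\log\Exp_\mu\bigl[\E^{\theta\sum_{k<n}c(X_k,U_k,U'_k)}\bigr]$.
Its value converges for every $\theta\ne0$: replace $c$ by $\theta c$, and exchange
the players if $\theta<0$. This applies in particular to the game with public
signals in \cite{Zil}, whose risk-neutral values diverge.
\end{remark}

\subsection{The relative value iteration}

Fix $\mu_0\in\cP(\cS)$. On the simplex, the relative value iteration (RVI) of
\cite{AB} takes the form
\[
V_{n+1}\,=\,\frac{\cT V_n}{V_n(\mu_0)}\,,
\]
where $V_0$ is continuous, positively homogeneous, and strictly positive on
$\cP(\cS)$. We have $\cT^nV_0=V_n\prod_{k<n}V_k(\mu_0)$, and $\cT^nV_0$ lies between
two fixed positive multiples of $J_n$. This gives the following.

\begin{corollary}\label{C2.1}
Under Assumption~\ref{A2.1}, as $n\to\infty$,
\[
\frac1n\sum_{k=0}^{n}\log V_k(\mu_0)\,\to\,\lambda(\mu_0)\,,\qquad
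\frac1n\log V_n(\mu)\,\to\,\lambda(\mu)-\lambda(\mu_0)\quad\forall\,\mu\in\cP(\cS)\,.
\]
\end{corollary}

For the control problem, let $\Lambda(\mu)$ be the optimal infinite horizon cost,
that is, the infimum over all policies of the upper exponential growth rate of
\eqref{E-payoff}. Clearly $\lambda(\mu)\le\Lambda(\mu)$. An optimal $n$-stage policy
for the uniform law $\bar\mu$ costs at most $d\,J_n(\bar\mu)$ from every state.
Restarting it every $n$ steps, and letting $n\to\infty$, gives
$\Lambda(\mu)\le\lambda(\bar\mu)$. Thus $\lambda(\mu)=\Lambda(\mu)$ if $\mu$ has full
support. This equality fails in general.

\begin{example}\label{Ex2.1}
There are no observations. The state consists of a sign $s\in\{-1,1\}$, which
never changes, and a phase in $\{0,1\}$. One action leaves the phase unchanged,
and the other sets it to $1$. The cost is $s$ in phase $0$, and $-s$ in phase $1$.
Under $\mu$ the phase is $0$ and $s$ is uniform. A policy amounts to a switching
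time $\tau\in\{1,2,\dots,\infty\}$ independent of $s$, and \eqref{E-payoff} equals
$\Exp\cosh\bigl(2(\tau\wedge n)-n\bigr)$. Hence $J_n(\mu)$ is $1$ for even $n$, and
$\cosh1$ for odd $n$. On the other hand the law of $\tau$ has an atom, so every
fixed policy has growth rate $1$. Therefore
\[
\lambda(\mu)\,=\,0\,<\,1\,=\,\Lambda(\mu)\,.
\]
With $V_0=J_0$ and $\mu_0=\mu$, the sequence $V_n(\mu)=J_n(\mu)/J_{n-1}(\mu)$
oscillates. So the averaging in Corollary~\ref{C2.1} cannot be removed.
\end{example}

\begin{example}\label{Ex2.2}
This is adapted from a standard max-plus automaton \cite{CDZ}. There are no
observations, and the two actions have the matrices
\[
M_0=\begin{pmatrix}1&0&0&0\\0&1&1&0\\0&0&\E&0\\0&0&0&1\end{pmatrix},\qquad
M_1=\begin{pmatrix}\E&0&0&0\\0&1&1&0\\0&0&0&1\\0&0&0&1\end{pmatrix}.
\]
Suppose that a sequence of $n$ actions contains $s$ ones, and that its longest run
of zeros has length $r$. The sum of the entries of the corresponding product is a
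sum over $n+4$ paths, the heaviest of which has weight $\E^{r\vee s}$. The least
possible value of $r\vee s$ is $\sqrt n+O(1)$. Hence
$\log J_n(\bar\mu)=\sqrt n+O(\log n)$. In particular, $\cT$ has no eigenfunction
which is continuous and strictly positive on $\cP(\cS)$.
\end{example}

\section{Results for Finite Models}\label{S3}

In this section $\UU$, $\VV$ and $\cY$ are finite, and $\gamma$ is the counting
measure. We call this a \emph{finite model}. Any finite family of nonnegative
matrices $M_{uvy}$ such that no $\sum_yM_{uvy}$ has a zero row arises in this way.

Let $\Sigma\df\UU\times\VV\times\cY$, and let $N$ be the larger of the
cardinalities of $\VV$ and $\cY$. For a word $w=\sigma_1\cdots\sigma_n\in\Sigma^n$
let $M_w\df M_{\sigma_1}\cdots M_{\sigma_n}$. Fix $\beta\ge1$ such that every
$M_\sigma$ has its positive entries at least $\E^{-\beta}$, and its column sums at
most $\E^\beta$. The same then holds for $M_w$, $w\in\Sigma^n$, with $n\beta$ in
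place of $\beta$.

\subsection{The rescaled value iteration}

With the convention $0\cdot\infty=0$, let
\[
\cR(g)\,\df\,\min_{\alpha\in\cP(\UU)}\,\max_{v\in\VV}\,\sum_{u,y}\alpha_u\,g_{uvy}\,,
\qquad g\in[0,\infty]^\Sigma\,.
\]
Define $\cR_n$ on $[0,\infty]^{\Sigma^n}$ by $\cR_1=\cR$ and
$\cR_{n+1}(g)=\cR\bigl((\cR_n(g_{\sigma\,\cdot}))_{\sigma\in\Sigma}\bigr)$. These maps
are order preserving and positively homogeneous, and
$J_n(x)=\cR_n\bigl((\abs{xM_w})_w\bigr)$. Using a pure $\alpha$ for the upper bound,
and averaging over $v$ for the lower bound, we obtain
\begin{equation}\label{E-minmax}
N^{-1}\min_u\max_{v,y}\,g_{uvy}\,\le\,\cR(g)\,\le\,N\min_u\max_{v,y}\,g_{uvy}\,.
\end{equation}
For $s>0$ let $\chi_s(t)\df t/(1+st)$, with $\chi_s(\infty)=1/s$.

\begin{lemma}\label{L3.1}
The map $\cR_n\colon[0,\infty]^{\Sigma^n}\to[0,\infty]$ is continuous, and for $s>0$,
\begin{equation}\label{E-trunc}
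\cR_n(g+s)\,\le\,\cR_n(g)+N^ns\,,\qquad
\cR_n\bigl(\chi_s(g)\bigr)\,\ge\,\chi_{N^ns}\bigl(\cR_n(g)\bigr)\,.
\end{equation}
\end{lemma}

\begin{proof}
By induction it suffices to take $n=1$. The first inequality is clear. For the
second, let $A_{uv}\df\sum_yg_{uvy}$ and $B_{uv}\df\chi_s(A_{uv})$. Let $r$ be the
value of the matrix game $B$, and $\alpha$ an optimal strategy of the minimizer.
Since $\chi_s$ is subadditive, $r\le\cR(\chi_s(g))$. We show that
$\chi_{Ns}(\cR(g))\le r$, and for this we may assume that $Nsr<1$. The weights
$\tilde\alpha_u\df\alpha_u\min_v(1-sB_{uv})$ satisfy
\[
\tilde\alpha_uA_{uv}\,\le\,\alpha_uB_{uv}\,,\qquad
\sum_u\tilde\alpha_u\,\ge\,1-s\sum_{u,v}\alpha_uB_{uv}\,\ge\,1-Nsr\,.
\]
Hence $\cR(g)\le r/(1-Nsr)$, as required. Finally,
$\chi_{Ns}\circ\cR\le\cR\circ\chi_s\le\cR$. So the continuous maps $\cR\circ\chi_s$
converge to $\cR$ as $s\downarrow0$, uniformly in a metric of the compact space
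$[0,\infty]$.
\end{proof}

We work with the logarithm of the information state. For the induction we need to
allow its coordinates to form several groups, each infinitely larger than the
preceding one.

\begin{definition}
For $1\le m\le d+1$, a point $z\in Z_m$ assigns to each $i\in\cS$ a \emph{level}
$\kappa_i\in\{0,\dots,m\}$ and a coordinate $z_i$, where $z_i\in\RR$ if
$\kappa_i\ge1$, and $z_i=-\infty$ if $\kappa_i=0$. The points with a given $\kappa$
form a \emph{face}, which carries the sup-norm $\norm{\cdot}$ of the finite
coordinates. We let $Z_m^\circ$ be the set of points in which all the levels
$1,\dots,m$ occur, and $\partial Z_m\df Z_m\setminus Z_m^\circ$. For $t\in\RR^m$, the
\emph{translate} $z+t$ has the same levels as $z$, and the finite coordinates
$z_i+t_{\kappa_i}$.
\end{definition}

Thus $Z_1=[-\infty,\infty)^d$. Given $z\in Z_m$ and a word $w$, let
\[
\kappa'_j\,\df\,\max\{\kappa_i\colon M_w(i,j)>0\}\,,\qquad
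I_j\,\df\,\{i\colon M_w(i,j)>0\,,\ \kappa_i=\kappa'_j\}\,,
\]
with $\kappa'_j=0$ if the $j$th column of $M_w$ vanishes. For $a\in\NN$ we define
two points with levels $\kappa'$, whose finite coordinates are
\[
(z\cdot_aw)_j\,\df\,\frac1a\log\sum_{i\in I_j}\E^{az_i}M_w(i,j)\,,\qquad
(z\circ w)_j\,\df\,\max_{i\in I_j}\,z_i\,.
\]
Levels are nondecreasing along a path of positive weight, and so they are constant
along any such path from $I_j$ to $j$. It follows that both operations respect
the concatenation of words. Both are nonexpansive on each face, commute with
translations, and leave $\partial Z_m$ invariant. By the choice of $\beta$,
\begin{equation}\label{E-speed}
\norm{z\cdot_aw-z\circ w}\,\le\,\beta k\qquad\forall\,w\in\Sigma^{ak}\,.
\end{equation}

For $F\colon Z_m\to[-\infty,\infty]$, the \emph{rescaled value iteration} $\Gamma_a$
and its powers are given by
\[
\Gamma_a^kF(z)\,=\,\frac1a\log\cR_{ak}
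\Bigl(\bigl(\E^{aF(z\cdot_aw)}\bigr)_{w\in\Sigma^{ak}}\Bigr)\,.
\]
We call the points $z\cdot_aw$ in this formula the \emph{successors} of $z$. Let
$D_sF(z)\df sF(z/s)$ for $s>0$, where division leaves the levels unchanged. Then
$\Gamma_a^k=D_{1/a}\Gamma_1^{ak}D_a$, and therefore
\begin{equation}\label{E-scale}
\Gamma_b^{k'}D_{a/b}\,=\,D_{a/b}\,\Gamma_a^k\qquad\text{whenever }ak=bk'\,.
\end{equation}

Let $\eLip_\ell$ be the set of $F\colon Z_m\to[-\infty,\infty]$ such that
$F(z)\le F(z')+\ell\norm{z-z'}$ whenever $z$ and $z'$ are in the same face. On each
face such a function is either finite or identically $\pm\infty$. This set is
sequentially compact under pointwise convergence, and is closed under suprema and
infima. Its real valued members form the set $\Lip_\ell$. No relation is imposed
between the values on different faces.

The operators $D_s$ and $\Gamma_a$ preserve $\eLip_\ell$ and $\Lip_\ell$. The operator
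$\Gamma_a$ is order preserving, and commutes with translations and with the addition
of constants. In particular, it is nonexpansive in the uniform distance. By
Lemma~\ref{L3.1} it is continuous under pointwise convergence.

\begin{lemma}\label{L3.2}
There exist $n_\circ\in\NN$ and an order preserving operator $\Gamma_\infty$ such
that, with $\NN_\circ\df\{n_\circ,2n_\circ,\dots\}$ and
$C_0=C_0(\ell)\df\ell\beta+\log N$,
\[
\abs{\Gamma_a^kF-\Gamma_\infty F}\,\le\,C_0k\,,\qquad
\abs{\Gamma_a^{k+1}F-\Gamma_a^kF}\,\le\,3C_0
\]
on $Z_m$, for all $m$, $a\in\NN_\circ$, $k\ge1$ and $F\in\Lip_\ell$.
\end{lemma}

\begin{proof}
Let $PF(z)\df\min_u\max_{v,y}F\bigl(z\circ(u,v,y)\bigr)$. By \eqref{E-minmax} and
\eqref{E-speed}, $\abs{\Gamma_a^kF-P^{ak}F}\le C_0k$. The point $z\circ w$ depends on
$w$ only through the zero pattern of $M_w$. Thus $P^nF(z)$ is obtained by applying
a lattice polynomial, independent of $m$, $F$ and $z$, to variables indexed by the
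zero patterns. Only finitely many functions are given by such polynomials. Hence
the powers of $P$ form a finite semigroup, and some power
$\Gamma_\infty\df P^{n_\circ}$ is idempotent. This proves the first inequality. The
second follows from the first for $k=1$, and then for all $k$ by nonexpansiveness.
\end{proof}

\subsection{A comparison principle}

Lemma~\ref{L3.2} shows that $\Gamma_a^n$ and $\Gamma_b^n$ differ by $O(n)$. The main
step is to improve this to $o(n)$. We use the following statement.

\begin{itemize}
\item[$(\mathsf P_m)$]
{\slshape Let $a,b\in\NN_\circ$, $\ell\ge1$ and $\varepsilon>0$. For all sufficiently
large $n$ the following holds. If $F,F'\in\Lip_\ell$ satisfy $F\le F'$ on $Z_m$, and
$\Gamma_a^kF\le\Gamma_b^kF'$ on $\partial Z_m$ for $1\le k\le n$, then
$\Gamma_a^nF\le\Gamma_b^nF'+\varepsilon n$ on $Z_m$.}
\end{itemize}

\begin{theorem}\label{T3.1}
For every finite model, $(\mathsf P_m)$ holds for $1\le m\le d+1$.
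\end{theorem}

Since $\partial Z_{d+1}=Z_{d+1}$, the statement $(\mathsf P_{d+1})$ is trivial. In the
rest of this subsection we fix $m\le d$, assume $(\mathsf P_{m+1})$, and prove
$(\mathsf P_m)$.

For $z\in Z_m$ and $r>0$ define
\[
G(z)\,\df\,\sum_{l=1}^m\operatorname{diam}\{z_i\colon\kappa_i=l\}\,,\qquad
G_r(z)\,\df\,\sum_{l=1}^m\operatorname{Leb}
\Bigl(\,\bigcup_{i\colon\kappa_i=l}[z_i,z_i+r]\Bigr)\,,
\]
where absent levels contribute $0$. We have $0\le G_r\le dr$ and $G_r\le G+mr$. On
$Z_m^\circ$ we have $G_r\ge mr$, and $G_r=G+mr$ wherever $G\le r$. Both functions
are translation invariant, belong to $\Lip_d$, and do not increase under
$z\mapsto z\circ w$. By \eqref{E-speed},
\begin{equation}\label{E-G}
G(z\cdot_aw)\,\le\,G(z)+C_1k\qquad\forall\,w\in\Sigma^{ak}\,,
\qquad\text{where }C_1\df d\beta+2\,.
\end{equation}
So $G$ may drop abruptly, but it increases only at a bounded speed. Where $G$ is
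large, one level can be split in two, and the induction hypothesis applies.

\begin{lemma}\label{L3.3}
Let $a,b\in\NN_\circ$, $\ell\ge1$ and $\delta>0$. For every sufficiently large
$L\in\NN$ there exists $R>0$ such that
\[
\Gamma_a^L(F+\delta G_r)(z)\,\le\,\Gamma_b^LF(z)+\delta G_r(z)+C_1\delta L
\]
for all $F\in\eLip_\ell$, all $r\ge R$, and all $z\in Z_m^\circ$ with $G(z)\ge R$.
\end{lemma}

\begin{proof}
By truncation and continuity we may assume that $F\in\Lip_\ell$. Let
$L\ge2\ell/\delta$ be so large that $(\mathsf P_{m+1})$ applies with $n=L$ and
$\varepsilon=\delta$. Choose $R$ such that $R/d\ge2\beta L$ and
$\delta R/d\ge2C_0L$.

Since $G(z)\ge R$, in some level of $z$ there is a gap of length at least $R/d$
between two consecutive coordinate values. Raise by one the level of the
coordinates of this level that lie above the gap, and of all coordinates in higher
levels. This gives a point $\hat z\in Z_{m+1}^\circ$. Let $\pi\colon Z_{m+1}\to Z_m$ be
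the map which merges the two levels again, keeping the coordinates. Then
$z\circ w=\pi(\hat z\circ w)$ for every $w$. Moreover,
\begin{equation}\label{EL3.3A}
\norm{z\cdot_aw-\pi(\hat z\cdot_aw)}\,\le\,1\qquad\forall\,w\in\Sigma^{aL}\,,
\end{equation}
and likewise with $b$ in place of $a$. Indeed, the two sums that define a
coordinate differ only if the first has terms from both sides of the gap. In that
case the terms from below the gap add up to at most any one term from above it,
because $R/d\ge2\beta L$.

If $\hat z\circ w\in\partial Z_{m+1}$, then all the values in some level of $\hat z$
have been discarded. This is either a whole level of $z$, or the part of a level
on one side of the gap. In both cases $G_r(z\circ w)\le G_r(z)-R/d$. Hence, by
\eqref{E-speed},
\begin{equation}\label{EL3.3B}
\delta G_r(z\cdot_aw)\,\le\,\delta G_r(z)+\delta d\beta L
-2C_0L\,\Ind_{\partial Z_{m+1}}(\hat z\cdot_aw)\qquad\forall\,w\in\Sigma^{aL}\,.
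\end{equation}
Let $\hat F(\zeta)\df F(\pi\zeta)$ and
$\check F\df\hat F-2C_0L\,\Ind_{\partial Z_{m+1}}$. By Lemma~\ref{L3.2} and the
invariance of $\partial Z_{m+1}$, the pair $(\check F,\hat F)$ satisfies the
hypotheses of $(\mathsf P_{m+1})$ with $n=L$. Using \eqref{EL3.3A} and
\eqref{EL3.3B}, we obtain
\begin{align*}
\Gamma_a^L(F+\delta G_r)(z)-\delta G_r(z)-\delta d\beta L
&\,\le\,\Gamma_a^L\check F(\hat z)+\ell\\
&\,\le\,\Gamma_b^L\hat F(\hat z)+\ell+\delta L
\,\le\,\Gamma_b^LF(z)+2\ell+\delta L\,.
\end{align*}
Since $2\ell\le\delta L$, the lemma follows.
\end{proof}

We next compare a stationary subsolution at scale $a$ with a stationary
supersolution at scale $b$. A suitable dilation of the subsolution is a subsolution
at scale $b$, but it need not lie below the supersolution. We therefore use this
dilation only where $G$ is small, and undo it gradually over many dyadic ranges
of $G$.

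\begin{lemma}\label{L3.4}
Let $a,b\in\NN_\circ$, $\ell\ge1$ and $q,q'\in\RR$. Suppose that $h,h'\in\eLip_\ell$ are
both finite on some face, and satisfy
\[
h\,\le\,h'\,,\qquad\Gamma_ah\,\ge\,h+q\,,\qquad\Gamma_bh'\,\le\,h'+q'
\qquad\text{on }Z_m\,.
\]
Suppose also that $h$ takes only the values $\pm\infty$ on $\partial Z_m$, and that
for some $p\in\RR^m$ we have $h(z+t)=h(z)+p\cdot t$ for all $z$ and $t$. Then
$q\le q'$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$ and an integer $K\ge2\ell/\delta$. Let
$a_0=Kb,a_1,\dots,a_{j_*}=Ka$ be the consecutive elements of $\NN_\circ$ from $Kb$ to
$Ka$. Put
\[
s_j\,\df\,a/a_j\,,\qquad h_j\,\df\,D_{s_j}h\,,\qquad\Gamma\,\df\,\Gamma_{a_0}\,.
\]
Then $\abs{s_{j+1}-s_j}\le s_j/K$. Every $z$ can be written as $\zeta+t$ with
$\norm{\zeta}\le G(z)$, and then $h_j(z)=p\cdot t+s_jh(\zeta/s_j)$. On a face where
$h$ is finite, with $0$ denoting the origin of that face,
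\[
\abs{sh(\zeta/s)-s'h(\zeta/s')}\,\le\,
\abs{s-s'}\bigl(\abs{h(0)}+2\ell\norm{\zeta}/s\bigr)\,.
\]
On the other faces all the $h_j$ coincide. Hence there is a constant $H\ge0$ such
that
\begin{equation}\label{EL3.4A}
h_i\,\le\,h_j+\abs{i-j}\,(H+\delta G)\qquad\text{for }0\le i,j\le j_*\,.
\end{equation}

Choose a multiple $L$ of $a$, and then $R$, so that Lemma~\ref{L3.3} holds for all
the pairs $(a_j,a_0)$, with Lipschitz constant $\ell+d$. By \eqref{E-scale},
$\Gamma_{a_j}^Lh_j\ge h_j+qL$. We claim that
\begin{equation}\label{EL3.4B}
\Gamma^L(h_j-\delta G)(z)\,\ge\,(h_j-\delta G)(z)+(q-C_1\delta)L
\qquad\text{if $j=0$ or $G(z)\ge R$}\,.
\end{equation}
For $j=0$ this follows from \eqref{E-G}. It then holds for all $j$ on
$\partial Z_m$, since $h_j=h_0$ on this invariant set. For $z\in Z_m^\circ$ with
$G(z)\ge R$, apply Lemma~\ref{L3.3} with $F=h_j-\delta G$ and $r=G(z)+C_1L$. We have
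$G_r(z)=G(z)+mr$. We also have $F+\delta G_r=h_j+\delta mr$ at all successors of $z$,
including those in $\partial Z_m$, where $h_j$ is infinite. This gives
\eqref{EL3.4B}.

Let $E\df j_*(H+\delta R)$. Choose $r_0$ such that
\[
r_0\,\ge\,R+C_1L\,,\qquad2\delta r_0\,\ge\,H+E+3\delta C_1L\,,
\]
and put $r_j\df2^jr_0$. Say that $j$ is \emph{active} at $z$ if $j=j_*$ or
$G(z)\le r_{j+1}$. Define
\[
g_j\,\df\,h_j-\delta G-4\delta(G-r_j)^+-E\,\Ind_{\{j\ge1\}}\,,\qquad
\tilde h(z)\,\df\,\max\{g_j(z)\colon j\text{ is active at }z\}\,.
\]
At each $z$ we select an active index $j$ which attains this maximum. If
$G(z)\le R$, we take $j=0$, which is possible by \eqref{EL3.4A} and the choice of
$E$. Otherwise we take the largest such index. In both cases,
\begin{equation}\label{EL3.4C}
j=j_*\qquad\text{or}\qquad G(z)+C_1L\,\le\,r_{j+1}\,.
\end{equation}
This is clear in the first case. If it failed in the second, we would have
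$2r_j-C_1L<G(z)\le r_{j+1}$, and therefore
\[
4\delta\bigl(G(z)-r_j\bigr)-H-\delta G(z)-E\,\ge\,
2\delta r_j-3\delta C_1L-H-E\,\ge\,0\,.
\]
By \eqref{EL3.4A} this gives $g_{j+1}(z)\ge g_j(z)$. Since $j+1$ is active at $z$,
this contradicts the choice of $j$.

By \eqref{E-G} and \eqref{EL3.4C}, the selected index is active at all successors of
$z$ under $\Gamma^L$, so $\tilde h\ge g_j$ at these points. Also, $(G-r_j)^+$ exceeds
its value at $z$ by at most $C_1L$ there. Since \eqref{EL3.4B} applies to the
selected index, we conclude that
\[
\Gamma^L\tilde h\,\ge\,\tilde h+(q-5C_1\delta)L\qquad\text{on }Z_m\,.
\]
An index $j<j_*$ is active only where $G\le r_{j_*}$. So \eqref{EL3.4A} gives a
constant $C$ such that $\tilde h\le h_{j_*}+C\le D_{1/K}h'+C$. By \eqref{E-scale},
$\Gamma D_{1/K}h'\le D_{1/K}h'+q'$. Therefore
\[
\tilde h+(q-5C_1\delta)kL\,\le\,\Gamma^{kL}\tilde h\,\le\,D_{1/K}h'+C+q'kL
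\qquad\forall\,k\in\NN\,.
\]
Evaluating this on a face where $h$ and $h'$ are finite, and letting $k\to\infty$,
we obtain $q-5C_1\delta\le q'$. Since $\delta$ is arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3.1}]
Suppose that $(\mathsf P_m)$ fails for some $a$, $b$, $\ell$ and $\varepsilon=4\eta$.
Then for infinitely many $n$ there are $F$ and $F'$, depending on $n$ and
satisfying the hypotheses, such that $f_k\df\Gamma_a^kF$ and $f'_k\df\Gamma_b^kF'$
satisfy $\sup(f_n-f'_n)>4\eta n$. By Lemma~\ref{L3.2}, $f_k-f'_k\le2C_0k$. Let
\[
C_2\,\df\,\max\{\ell,3C_0\}\,,\qquad K\,\df\,C_2^2/\eta\,,\qquad
\delta\,\df\,\eta/(d+2C_1)\,.
\]
For $1\le k,k'\le n$, $z\in Z_m$ and $t\in\RR^m$, define
\[
\Theta(k,k',z,t)\,\df\,f_k(z+t)-f'_{k'}(z)-\eta k-\delta G_n(z)
-\frac Kn\bigl(\norm{t}_2^2+\abs{k-k'}^2\bigr)\,.
\]
Since $\delta G_n\le\eta n$, we have $\sup\Theta\ge2\eta n$. For both $j=k$ and
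$j=k'$, Lemma~\ref{L3.2} gives
\begin{equation}\label{ET3.1A}
\begin{aligned}
\Theta(k,k',z,t)&\,\le\,f_j(z)-f'_j(z)+C_2\bigl(\norm{t}_2+\abs{k-k'}\bigr)
-\frac Kn\bigl(\norm{t}_2^2+\abs{k-k'}^2\bigr)\\
&\,\le\,f_j(z)-f'_j(z)+\eta n\,.
\end{aligned}
\end{equation}
Hence $\sup\Theta$ is finite, and
\begin{equation}\label{ET3.1B}
\Theta(k,k',z,t)\,\le\,\sup\Theta-\eta n\qquad\text{if }z\in\partial Z_m\,.
\end{equation}
Choose $(k_n,k'_n,z_n,t_n)$ at which $\Theta\ge\sup\Theta-1/n$. By \eqref{ET3.1A} and
\eqref{ET3.1B}, we have $k_n,k'_n\to\infty$, $\norm{t_n}_2=O(n)$, and
$z_n\in Z_m^\circ$ for large $n$.

We first show that $G(z_n)$ is bounded. Let $L$ and $R$ be as in Lemma~\ref{L3.3},
and suppose that $G(z_n)\ge R$, where $n\ge R$ and $k_n,k'_n>L$. The inequality
$\Theta(k_n-L,k'_n-L,\cdot\,,t_n)\le\sup\Theta$ bounds $f_{k_n-L}(\cdot+t_n)$ by
$f'_{k'_n-L}+\delta G_n$ plus a constant. Apply $\Gamma_a^L$ to both sides, evaluate
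at $z_n$, and use Lemma~\ref{L3.3} with $r=n$. The result is
\[
\Theta(k_n,k'_n,z_n,t_n)\,\le\,\sup\Theta-(\eta-C_1\delta)L
\,\le\,\sup\Theta-\tfrac12\eta L\,,
\]
which is impossible for large $n$.

We can therefore write $z_n=\zeta_n+\bar t_n$, with $\zeta_n$ bounded. For integers
$j\ge0$, and $n$ large, let
\begin{align*}
\psi_{n,j}(\zeta)&\,\df\,f_{k_n-j}(\zeta+\bar t_n+t_n)-f_{k_n}(z_n+t_n)\,,\\
\psi'_{n,j}(\zeta)&\,\df\,f'_{k'_n-j}(\zeta+\bar t_n)-f'_{k'_n}(z_n)\,.
\end{align*}
Along a subsequence, $\zeta_n\to\zeta_*$ in a fixed face, $2Kt_n/n\to p$,
$2K(k_n-k'_n)/n\to q'$, and the above functions converge pointwise to
$\psi_j,\psi'_j\in\eLip_\ell$ for every $j$. The limits satisfy
\begin{equation}\label{ET3.1C}
\psi_j\,=\,\Gamma_a\psi_{j+1}\,,\qquad\psi'_j\,=\,\Gamma_b\psi'_{j+1}\,,\qquad
\psi_0(\zeta_*)\,=\,\psi'_0(\zeta_*)\,=\,0\,.
\end{equation}
Fix $j$, $j'$, $\zeta$ and $t$, and compare
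$\Theta(k_n-j,k'_n-j',\zeta+\bar t_n,t_n+t)$ with $\Theta(k_n,k'_n,z_n,t_n)$. Since
$G_n(\zeta)-G_n(z_n)\le G(\zeta)$, we obtain
\begin{equation}\label{ET3.1D}
\psi_{n,j}(\zeta+t)-p\cdot t+(q'+\eta)j\,\le\,
\psi'_{n,j'}(\zeta)+q'j'+\delta G(\zeta)-\eta n\Ind_{\partial Z_m}(\zeta)+o(1)\,,
\end{equation}
where the indicator comes from \eqref{ET3.1B}. Define two members of $\eLip_\ell$ by
\begin{align*}
\bar h(\zeta)&\,\df\,\sup_{j\ge0,\,t\in\RR^m}
\bigl[\psi_j(\zeta+t)-p\cdot t+(q'+\eta)j\bigr]\,,\\
h'(\zeta)&\,\df\,\inf_{j\ge0,\,t\in\RR^m}\bigl[\psi'_j(\zeta+t)-p\cdot t+q'j\bigr]\,.
\end{align*}
Then $\bar h(\zeta+t)=\bar h(\zeta)+p\cdot t$. By \eqref{ET3.1C} and monotonicity,
\[
\Gamma_a\bar h\,\ge\,\bar h+q'+\eta\,,\qquad\Gamma_bh'\,\le\,h'+q'\,.
\]
Passing to the limit in \eqref{ET3.1D}, at all translates of $\zeta$, gives
$\bar h\le h'+\delta G$. It also shows that at every point of $\partial Z_m$ either
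$\bar h=-\infty$ or $h'=+\infty$. Since $\bar h(\zeta_*)\ge0\ge h'(\zeta_*)$, both
functions are finite on the face of $\zeta_*$.

Finally, let $h$ be the increasing limit of
$\bar h-\delta G+s\Ind_{\partial Z_m}$ as $s\to\infty$. Then $h\le h'$, and $h$ is
infinite on $\partial Z_m$. By \eqref{E-G} and the invariance of $\partial Z_m$,
$\Gamma_ah\ge h+q'+\eta-C_1\delta$. Lemma~\ref{L3.4}, with Lipschitz constant
$\ell+\delta d$, now yields $\eta\le C_1\delta$. This contradicts the choice of
$\delta$.
\end{proof}

\subsection{Convergence of the growth rate}

From now on $m=1$. For two operators of the above kind let
\[
\rho(\Gamma,\Gamma')\,\df\,\sup_{F\in\Lip_1}\,\sup_{z\in Z_1}\,
\abs{\Gamma F(z)-\Gamma'F(z)}\,.
\]
By \eqref{E-scale} and telescoping,
\begin{equation}\label{E-contract}
\rho(\Gamma_{ka},\Gamma_{kb})\,=\,\tfrac1k\,\rho(\Gamma_a^k,\Gamma_b^k)
\,\le\,\rho(\Gamma_a,\Gamma_b)\qquad\forall\,a,b\in\NN_\circ\,,\ k\in\NN\,.
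\end{equation}
The set $\partial Z_1$ is a single point, at which $\Gamma_a^kF=F+k\log\cR(1)$ for
every $a$. So $(\mathsf P_1)$ applies with $F=F'$, and the middle term of
\eqref{E-contract} tends to $0$ as $k\to\infty$. Taking $a=n_\circ$ and $b=Kn_\circ$,
we obtain
\begin{equation}\label{E-slow}
\lim_{n\to\infty,\ n\in\NN_\circ}\rho(\Gamma_n,\Gamma_{Kn})\,=\,0
\qquad\text{for each }K\in\NN\,.
\end{equation}
This alone does not exclude slow oscillations. They are ruled out by
\eqref{E-contract} together with the following compactness property.

\begin{lemma}\label{L3.5}
The sequence $\{\Gamma_n\}_{n\in\NN_\circ}$ has a subsequence which is Cauchy for
$\rho$.
\end{lemma}

\begin{proof}
Let $\cM\df([-\beta,\beta]\cup\{-\infty\})^{d\times d}$, a finite disjoint union of
cubes. For $w\in\Sigma^n$ we have $A_w\df\frac1n\log M_w\in\cM$. For
$f\colon\cM\to\RR$ let
\[
\nu_n(f)\,\df\,\frac1n\log\cR_n\Bigl(\bigl(\E^{nf(A_w)}\bigr)_{w\in\Sigma^n}\Bigr)\,.
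\]
Given $F\in\Lip_1$ and $z\in Z_1$, put
$f(A)\df F(z\otimes A)-\Gamma_\infty F(z)$, where
$(z\otimes A)_j\df\max_i\bigl(z_i+A(i,j)\bigr)$. This function does not depend on
$n$, and is $1$-Lipschitz on each cube. Since
$\norm{z\cdot_nw-z\otimes A_w}\le\frac1n\log d$,
\begin{equation}\label{EL3.5A}
\abs{\Gamma_nF(z)-\Gamma_\infty F(z)-\nu_n(f)}\,\le\,\tfrac1n\log d\,.
\end{equation}
By Lemma~\ref{L3.2}, $\abs{\nu_n(f)}\le C\df C_0(1)+\log d$ for $n\in\NN_\circ$.

Let $H\df C+\log N$, and let $\bar f$ be the truncation of $f$ to $[-H,H]$. With
$s=\E^{-nH}$ we have $\chi_s(\E^{nf})\le\E^{n\bar f}\le\E^{nf}+s$, and
$N^ns=\E^{-nC}$. Hence \eqref{E-trunc} gives
\begin{equation}\label{EL3.5B}
\abs{\nu_n(f)-\nu_n(\bar f)}\,\le\,\tfrac1n\log2\,.
\end{equation}
The functions $\cM\to[-H,H]$ which are $1$-Lipschitz on each cube form a compact
set in the uniform norm. On this set the $\nu_n$ are uniformly bounded and
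$1$-Lipschitz. By the Arzel\`a--Ascoli theorem they converge uniformly along a
subsequence of $\NN_\circ$. The lemma follows by \eqref{EL3.5A} and \eqref{EL3.5B}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2.1} for finite models]
Let $\varepsilon>0$. By Lemma~\ref{L3.5} there is $a\in\NN_\circ$, with
$\frac1a\log d\le\varepsilon$, such that $\rho(\Gamma_a,\Gamma_n)\le\varepsilon$ for
infinitely many $n\in\NN_\circ$. For these $n$ and every $K\in\NN$,
\eqref{E-contract} gives
\[
\rho(\Gamma_{Ka},\Gamma_a)\,\le\,\rho(\Gamma_{Ka},\Gamma_{Kn})
+\rho(\Gamma_{Kn},\Gamma_n)+\rho(\Gamma_n,\Gamma_a)
\,\le\,2\varepsilon+\rho(\Gamma_{Kn},\Gamma_n)\,.
\]
By \eqref{E-slow}, $\rho(\Gamma_{Ka},\Gamma_a)\le2\varepsilon$ for all $K$. By
truncation and continuity, this bound applies to $F_0(z)\df\max_iz_i$ at every
$z\not\equiv-\infty$. Since $0\le W_n-\Gamma_nF_0\le\frac1n\log d$, we obtain
\[
\abs{W_{Ka}-W_a}\,\le\,3\varepsilon\qquad\forall\,K\in\NN\,.
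\]
For fixed $z\in\RR^d$, \eqref{E-basic} shows that $W_{n+1}(z)-W_n(z)=O(1/n)$. So all
limit points of $W_n(z)$ lie within $3\varepsilon$ of $W_a(z)$. As $\varepsilon$ is
arbitrary, $W_n$ converges on $\RR^d$. The convergence is uniform on compact sets,
because $W_n$ is $1$-Lipschitz.

Lastly, $W_n$ commutes with the addition of a constant to all coordinates, so we
may assume that $\max_iz_i=0$. By \eqref{E-basic}, replacing each $z_i$ by
$z_i\vee(-2\norm{c})$ then changes $W_n(z)$ by at most $\frac1n\log(1+d)$. Hence the
convergence is uniform on the whole domain.
\end{proof}

\section{Reduction to Finite Models}\label{S4}

Let $\cT$ be an order preserving, positively homogeneous operator on $\cC$. Suppose
that for every $\varepsilon>0$ there is a finite model whose operator
$\cT^\varepsilon$ satisfies
\begin{equation}\label{E-approx}
\E^{-\varepsilon}\,\cT^\varepsilon J\,\le\,\cT J\,\le\,\E^\varepsilon\,\cT^\varepsilon J
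\qquad\forall\,J\in\cC\,.
\end{equation}
Then the functions $W_n$ of the two operators differ by at most $\varepsilon$, for
all $n$. By Section~\ref{S3}, those of $\cT$ form a uniformly Cauchy sequence. It
therefore suffices to establish \eqref{E-approx}.

\begin{proof}[Proof of Theorem~\ref{T2.1}]
Fix $(u,v)$, and round each positive entry of $M_{uvy}$ down to an integer power of
$\E^{\varepsilon/2}$. Let $B_1,B_2,\dots$ be the nonzero rounded matrices which occur
on sets $\cY_1,\cY_2,\dots$ of positive measure, and put
$\widetilde M_l\df\gamma(\cY_l)B_l$. Then
$\sum_l\widetilde M_l\le\int M_{uvy}\,\gamma(\D y)$ is finite, and
\[
\cQ_{uv}J(x)\,\le\,\E^{\varepsilon/2}\sum_lJ(x\widetilde M_l)\qquad\forall\,J\in\cC\,.
\]
Let $l'$ be the first index for which $\widetilde M_{l'}$ has the same zero pattern as
$\widetilde M_l$. There are finitely many patterns, so
$\widetilde M_l\le\omega_l\widetilde M_{l'}$ for some numbers $\omega_l$ with
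$\sum_l\omega_l<\infty$. Once $r$ exceeds all the indices $l'$, we have
\[
\sum_{l>r}J(x\widetilde M_l)\,\le\,
\Bigl(\sum_{l>r}\omega_l\Bigr)\sum_{l\le r}J(x\widetilde M_l)\,.
\]
Thus there is a finite $r$, independent of $J$ and $x$, such that
\begin{equation}\label{E4A}
\cQ_{uv}J(x)\,\le\,\E^\varepsilon\sum_{l\le r}J(x\widetilde M_l)\,.
\end{equation}
By dominated convergence, the measure of
$\{y\in\cY_l\colon M_{u'vy}\ge\E^{-\varepsilon/2}B_l\}$ tends to $\gamma(\cY_l)$ as
$u'\to u$. Hence, for all $u'$ in an open neighborhood $O_{uv}$ of $u$,
\begin{equation}\label{E4B}
\cQ_{u'v}J(x)\,\ge\,\E^{-\varepsilon}\sum_{l\le r}J(x\widetilde M_l)
\qquad\forall\,J\in\cC\,,\ x\in\RR^d_+\,.
\end{equation}

Cover $\UU$ by finitely many sets $O_u\df\bigcap_vO_{uv}$, $u\in\UU_\varepsilon$.
Consider the finite model with action sets $\UU_\varepsilon$ and $\VV$, in which the
matrices of the pair $(u,v)$ are $\widetilde M_1,\dots,\widetilde M_r$, padded with
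zero matrices to a common number. Their sum has no zero row, by \eqref{E4A} with
$J=J_0$. Restricting the minimizer to $\UU_\varepsilon$ and using \eqref{E4A} gives
the upper bound in \eqref{E-approx}. For the lower bound, push each
$\alpha\in\cP(\UU)$ forward by a Borel map $u'\mapsto u\in\UU_\varepsilon$ with
$u'\in O_u$, and use \eqref{E4B}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2.2}]
In case (a), replace the state by $(X_0,X_n)$. In both cases the private
information of the players at time $n$ then consists of the values
$\tau(X_k)$ and $\tau'(X_k)$, $k\le n$, of two functions of the state. In case (a)
these are constant along trajectories. In case (b) one of them is the identity,
and the other is constant. The game is finite and has perfect recall, so it has a
value. Extended by homogeneity, this value $J_n$ belongs to $\cC$.

The first moves of the players are kernels $\alpha(u\,|\,\tau(i))$ and
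$\alpha'(v\,|\,\tau'(i))$. Put
\[
M^{\alpha\alpha'}_{uvy}(i,j)\,\df\,
\alpha\bigl(u\,|\,\tau(i)\bigr)\,\alpha'\bigl(v\,|\,\tau'(i)\bigr)\,M_{uvy}(i,j)\,,
\qquad
\cQ^{\alpha\alpha'}J(x)\,\df\,\sum_{u,v,y}J\bigl(xM^{\alpha\alpha'}_{uvy}\bigr)\,.
\]
We derive the recursive formula in the standard way \cite{MSZ}. Fix a strategy of
the minimizer which begins with $\alpha$, and let the maximizer begin with
$\alpha'$. After $(u,v,y)$ the players face the $n$-stage game with initial weights
$xM^{\alpha\alpha'}_{uvy}$, in which the minimizer follows a fixed mixed strategy.
(If the minimizer observes the state, its continuation may depend on $X_0$. Given
$X_1=j$, this amounts to a private randomization over $i$, with weights
proportional to $x_iM^{\alpha\alpha'}_{uvy}(i,j)$.) Best replies in these games
earn at least $\cQ^{\alpha\alpha'}J_n(x)$. Together with the symmetric argument,
this gives
\[
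\min_\alpha\max_{\alpha'}\cQ^{\alpha\alpha'}J_n\,\le\,J_{n+1}\,\le\,
\max_{\alpha'}\min_\alpha\cQ^{\alpha\alpha'}J_n\,.
\]
Hence $J_{n+1}=\cT J_n$, where now
$\cT\df\min_\alpha\max_{\alpha'}\cQ^{\alpha\alpha'}$.

By compactness there is a finite set $A$ of kernels such that every $\alpha$
satisfies $\alpha\ge\E^{-\varepsilon}\tilde\alpha$ for some $\tilde\alpha\in A$. There
is also a finite set $A'$ such that every $\alpha'$ satisfies
$\alpha'\le\E^\varepsilon\tilde\alpha'$ for some $\tilde\alpha'\in A'$. Indeed, the open
sets $\{\alpha'<\E^\varepsilon\tilde\alpha'\}$, with $\tilde\alpha'$ strictly positive,
cover all kernels. Then \eqref{E-approx} holds for
$\cT^\varepsilon\df\min_{\alpha\in A}\max_{\alpha'\in A'}\cQ^{\alpha\alpha'}$. This is
the operator of a finite model: the minimizer chooses an element of $A$, the
maximizer chooses a map from $A$ to $A'$, and the observation is $(u,v,y)$.
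\end{proof}

\begin{remark}
In Theorem~\ref{T2.1} the finite hidden state space cannot be replaced by an
arbitrary compact one. For the uncontrolled shift on $\{0,1\}^\NN$, with the first
coordinate as the cost, $\frac1n\log J_n$ is the frequency of ones among the first
$n$ digits of the initial point, and this need not converge.
\end{remark}

\begin{remark}
The proof gives no rate of convergence. It also uses in an essential way that the
players share an information state of finite dimension. We do not know whether
the limit \eqref{E-lambda} exists for finite zero-sum games in which both players
keep receiving private signals.
\end{remark}

\end{document}
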